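# Modality Competition, Quantified: How Badly Can Joint Training of a Multi-modal Network Fail? (Provably)

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2022) attribute the weakness of jointly trained late-fusion networks to competition between modalities. For $K$ classes, their main theorem bounds the test error of a jointly trained encoder below by $1/K$. We study the same data model, network and algorithm, with any fixed number $R$ of modalities and with insufficient data at any rate bounded away from one. We work in a regime where the training set can be memorized through its noise.

For identically distributed modalities, we raise the bound from $1/K$ to $1-1/R-o(1)$ and show that this is tight. For unequal modalities, we give an explicit integral that determines the winner, and it favors the noisier modality. Joint training can therefore be far worse than *every* uni-modal network: there are instances where each uni-modal network has error below $1\%$ and the joint network has error above $99\%$. The conclusions hold at all training times from $\mathrm{poly}(K)$ to $\exp(K^{\Omega(1)})$.

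## 1 Introduction

A network trained on several modalities often tests worse than a network trained on the best one (Wang et al., 2020). Huang et al. (2022) proposed a mechanism: for each class, gradient descent learns the feature of one modality and leaves the other near initialization.

Their guarantees are quantitatively weak. Their main theorem (Theorem 5.2 in the arXiv version) gives encoder error at least $1/K$, which is compatible with accuracy tending to one. Their fused error is a weighted average of the two uni-modal errors, and all three are polynomially small. Two questions remain.

> **Fundamental Questions**
>
> *1. How inaccurate are jointly trained encoders, and which modality wins?*
>
> *2. Can joint training lose a constant amount of accuracy against every uni-modal network?*

### 1.1 Our Contributions

We answer both questions.

| | Huang et al. (2022) | This paper |
|---|---|---|
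| Modalities | $2$ | any fixed $R$ |
| Rate of insufficient data | $1/\mathrm{poly}(K)$ | any rate bounded away from $1$ |
| Encoder error (identical modalities) | $\ge 1/K$, with some probability | $\ge 1-1/R-o(1)$ w.h.p., and tight |
| Winner | each wins with probability $\ge1/\mathrm{polylog}(K)$ | explicit rule |
| Fused error | between the uni-modal errors | can reach $R$ times every uni-modal error |
| Training time | polynomial | polynomial up to $\exp(K^{\Omega(1)})$ |

We also compute the error of the same architecture when its encoders are trained separately. It can be $o(1)$ on instances where joint training fails almost completely.

**Scope.** Our assumptions admit the values of sparsity, weak signal, feature noise and initialization in the main text of Huang et al. They do not contain the regime of that paper's appendix, which takes $n\gg K^4/(s^2\sigma_0)$ samples, at most $K/s$ of them insufficient. We instead tie $n$ to the noise energy, and $n=K^{1.28}$ is allowed. The conclusions are thus stronger, but the two sets of hypotheses are not nested.

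Section 2 reviews earlier work, Sections 3 and 4 set up the problem, and Section 5 states the results. Section 6 outlines the proofs, which are given in full in the appendices.

## 2 Related Work

**Theory of multi-modal learning.** The closest work is Huang et al. (2022), from which we take the model and the notion of modality competition. Du et al. (2023) compare joint training with an ensemble of uni-modal models, under a postulated order of feature learning. Zhang et al. (2024) show that deep linear networks can learn the less useful modality first. Chaudhuri et al. (2025) trace modality collapse to interference in the fusion head. We know of no earlier proof, for a nonlinear network trained by gradient descent, of a constant gap against all uni-modal networks.

**Feature learning by neural networks.** The smoothed ReLU, and the mechanism in which one feature wins while the remaining samples are memorized, come from Allen-Zhu and Li (2020). Expanding weights in the training inputs, with coefficients bounded logarithmically in time, follows Cao et al. (2022). Escape times have been used to compare neurons or attention heads by Ren et al. (2025), Kumar and Haupt (2025), and Nguyen et al. (2026). One of our steps adapts the perceptron argument of Novikoff (1962). The additional difficulty here is that many features overlap in each input, and their interference must be controlled for superpolynomial time.

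## 3 Notations

Asymptotics are for $K\to\infty$, and a tilde hides powers of $\log K$. An event holds *w.h.p.* if it fails with probability $e^{-\Omega(\log^2K)}$. We write $x_+=\max(x,0)$, and $x=y\pm\delta$ for $|x-y|\le\delta$.

Fix integers $R\ge2$, $q\ge3$ and constants $C\ge2$, $c\in(0,1/R)$, $b\in(0,1)$. We write $x\prec y$ for $x\le K^{-b}y$. The test error of a predictor $F$ is $\operatorname{err}(F)=\Pr(\exists k\ne y:F_y\le F_k)$.

## 4 Problem Setup

### 4.1 Data Distribution

The label $y$ is uniform on $[K]$. Given $y=j$, the modalities are independent, and
$$X^r=M^r(z^r+\alpha^r)+\xi^r\in\mathbb R^{d_r},\qquad r\in[R].$$
The matrix $M^r$ has $K$ orthonormal columns. The noise $\xi^r\sim\mathcal N(0,(\nu_r/d_r)I)$ is independent of everything else.

Each $k\neq j$ lies in the support of $z^r$ independently with probability $s/K$. There are two types of data.

- With probability $\mu_{j,r}\le1-1/C$, the modality is **insufficient**: $z^r_j\in[\gamma/C,C\gamma]$, and the other nonzero entries lie in $[\rho/C,\rho]$.
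- Otherwise it is **sufficient**: $z^r_j\in[1,C]$, and the other nonzero entries lie in $[\rho/C,c]$.

Within these ranges the laws are arbitrary and may depend on $(j,r)$. The feature noise $\alpha^r$ has independent coordinates in $[0,\alpha]$, with $\alpha^r_j=0$ and $\mathbb E\|\alpha^r\|_1\ge K\alpha/C$. The case $\alpha=0$ is allowed.

### 4.2 Learner Network

Let $\phi(x)=(x_+/\beta)^{q-1}$. The smoothed ReLU is defined by $\sigma(0)=0$ and $\sigma'=\min(\phi,1)$. The multi-modal network is
$$f(X)=\sum_{r=1}^Rf^r(X^r),\qquad f^r_j(X^r)=\sum_{l=1}^m\sigma(\langle w_{j,l,r},X^r\rangle).$$
Weights are initialized independently from $\mathcal N(0,\sigma_0^2I)$. They are trained by gradient descent with step $\eta$ on the mean cross-entropy $\mathcal L$ of $n$ independent samples. *Time* is $\eta$ times the number of iterations, and we suppress rounding to multiples of $\eta$.

Following Huang et al., we judge encoder $r$ by the error of $f^r$, and measure feature learning by $\Gamma_{j,r}=\max_l\langle w_{j,l,r},M^r_j\rangle_+$. The uni-modal network $f^{\mathrm{uni},r}$ has the form of $f^r$ but is trained on modality $r$ alone. The sum $f^{\mathrm{sep}}=\sum_rf^{\mathrm{uni},r}$ has the same architecture as $f$.

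### 4.3 Parameters

Put
$$N=\frac nK,\quad \nu=\min_r\nu_r,\quad \Lambda=\frac N\nu,\quad\varepsilon=\sigma_0\sqrt\nu,\quad\omega=\frac sK+\alpha,\quad\kappa=K\omega^2,\quad g=\frac{K^{-b}}{\sqrt N}.$$
Here $\Lambda$ is the signal-to-noise ratio of a class, $\varepsilon$ is the size of an initial pre-activation, and $\kappa$ bounds the mean overlap of samples from different classes.

**Assumption 4.1.** We have $m,1/\beta,1/\rho\le\log^CK$, $m(\beta+\rho)=o(1)$, $s\ge\log^2K$, $\nu_r\le C\nu$, and $n,1/\sigma_0\le K^C$. For a sufficiently large constant $C_1$, $d_r\ge K^{C_1}$ and $\eta\le K^{-C_1}$. Moreover:

- **(A1)** $1\prec\Lambda\prec1/\gamma$.
- **(A2)** $s(\varepsilon+s/\nu+\Lambda s^3/K+\Lambda\kappa)\prec\gamma$.
- **(A3)** $\kappa\prec g\gamma$ and $\Lambda(\omega+\varepsilon^{q-2}/g)\prec\gamma^{q-1}$.

For example, take the values $s=K^{0.1}$, $\gamma=K^{-0.05}$, $\alpha=K^{-0.6}$, $\sigma_0=K^{-1/2}$ of Huang et al. Then (A1)–(A3) hold for $3\le q\le12$ with $n=K^{1.28}$, $\nu=K^{0.27}$ and $b=0.004$.

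## 5 Main Results

Assumption 4.1 is in force throughout. For a sufficiently large constant $C_2$, the following statements hold w.h.p., simultaneously for all training times
$$K^{C_2}\le T\le T_{\max}:=\exp(K^{b/2}).$$

### 5.1 Uni-modal Network Results

**Theorem 5.1.** Each $f^{\mathrm{uni},r}$ has zero training error, and
$$\operatorname{err}(f^{\mathrm{uni},r})=\frac1K\sum_j\mu_{j,r}+o(1),\qquad \operatorname{err}(f^{\mathrm{sep}})=\frac1K\sum_j\prod_r\mu_{j,r}+o(1).$$

### 5.2 Multi-modal Network with Joint Training

**Theorem 5.2 (Main theorem).** Each class $j$ has a winning modality $r_j$, independent of $T$, with the following properties. Let $p_r$ be the fraction of classes won by $r$.

(a) The network $f$ has zero training error.

(b) For all but $o(K)$ classes, $\Gamma_{j,r_j}\ge1/(4m)$, while $\Gamma_{j,r}=\widetilde O(\varepsilon g^{-1/(q-2)})=o(\gamma)$ for every $r\neq r_j$.

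(c) For every fixed $p>0$ and every $r$ with $p_r\ge p$,
$$\operatorname{err}(f^r)\ge1-p_r+\frac1K\sum_{j:\,r_j=r}\mu_{j,r}-o(1).$$
The fused network satisfies
$$\operatorname{err}(f)\ge\frac1K\sum_j\mu_{j,r_j}-o(1).$$

(d) If $c<1/(R+1)$ and all $\mu_{j,r}\le\rho$, both bounds in (c) are equalities up to $o(1)$.

To identify the winners, let $z$ have the law of $z^r_j$ on sufficient data of class $j$, and let $u\sim\mathcal N(0,1)$ be independent of $z$. Define
$$\psi_{j,r}(x)=(1-\mu_{j,r})\,\mathbb E\big[z(u+xz)_+^{q-1}\big],\qquad J_{j,r}=\nu_r^{1-q/2}\int_0^\infty\frac{dx}{\psi_{j,r}(x)}.$$

**Theorem 5.3 (Who wins).**

(a) Suppose that the modalities are identically distributed: $\nu_r$, $d_r$ and the law of $(z^r,\alpha^r)$ given $y$ do not depend on $r$. Then $p_r=1/R+o(1)$.

(b) Suppose that, for each $j$, the smallest $J_{j,r}$ is smaller than the others by a factor of at least $1+1/C$. Then $r_j=\arg\min_rJ_{j,r}$ for every $j$.

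If the sufficient target coefficient is a constant $\bar z_{j,r}$, a change of variables shows that minimizing $J_{j,r}$ means maximizing
$$(1-\mu_{j,r})\,\bar z_{j,r}^2\,\nu_r^{q/2-1}.\tag{1}$$
Adding noise to a modality therefore helps it win.

**Corollary 5.4 (Failure of Joint Training).** Fix $\mu\in[0,1)$ and take $C$ large enough.

(i) For identically distributed modalities with $\mu_{j,r}=\mu$, every jointly trained encoder has error at least $1-(1-\mu)/R-o(1)$. Also $\operatorname{err}(f)\ge\mu-o(1)$, whereas $\operatorname{err}(f^{\mathrm{sep}})=\mu^R+o(1)$.

(ii) There is a two-modality instance, with class-independent parameters, in which $\operatorname{err}(f^{\mathrm{uni},1})=o(1)$ and $\operatorname{err}(f)\ge\mu-o(1)$.

(iii) For every $R\ge2$ there is an instance in which every uni-modal network has error $\mu/R+o(1)$ and $\operatorname{err}(f^{\mathrm{sep}})=o(1)$, but $\operatorname{err}(f)\ge\mu-o(1)$.

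*Proof.* Part (i) follows directly from the three theorems.

For (ii), take $\bar z_{j,r}=1$, $\mu_{j,1}=0$, $\mu_{j,2}=\mu$ and $\nu_2=(2/(1-\mu))^{2/(q-2)}\nu_1$. By (1), modality 2 wins every class.

For (iii), take equal $\nu_r$. Let $(\mu_{j,r},\bar z_{j,r})$ be $(\mu,2/\sqrt{1-\mu})$ if $r\equiv j\pmod R$, and $(0,1)$ otherwise. By (1), $r_j\equiv j\pmod R$. In both cases, apply Theorems 5.1 and 5.2(c). ∎

Taking $\mu=0.995$ and $R=100$ gives the example in the abstract.

**Remark.** The proof of Huang et al. uses the hypothesis $\langle w,X^r\rangle=\langle w,M^r_j\rangle z^r_j\pm\widetilde o(\sigma_0)$ on sufficient data. At initialization, the omitted term is Gaussian with variance $\Omega(s\sigma_0^2)$, so this hypothesis fails. We keep that term and use none of their lemmas. It is the origin of the variable $u$ in $\psi_{j,r}$.

## 6 Proof Outline

### 6.1 Overview of the Joint Training Process

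**Controlling interference.** A sample of another class moves a neuron only while it activates that neuron. This limits the interference between features up to time $T_{\max}$. Each pre-activation is then a signal term plus a memorization term, with a small error (Lemma A.2).

**Phase 1: a race of blow-up times.** All logits are nonnegative. An unlearned class therefore has softmax weight $O(1/K)$, however far other classes have progressed. Each of its neurons follows an autonomous monotone flow, and the first flow to blow up determines the winner (Lemma A.3). Homogeneity makes close races rare (Lemma A.4).

**Phase 2: the losers run out of gradient.** After the race, every sample of the class keeps some neuron active. Its cumulative error is then controlled by its memorization, which grows only logarithmically in time (Lemma A.5). This is too little to train a losing neuron (Lemma A.6).

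At test time, an encoder that lost the true class responds more strongly to an off-target feature of a class that it won.

### 6.2 Overview of the Uni-modal Training Process

The same lemmas apply with one modality, which wins every class. A perceptron argument shows that most sufficient samples owe their logit mainly to the signal (Lemma A.8). This gives the upper bounds on test error.

## 7 Conclusions

Competition can cost each encoder all but a $1/R$ fraction of the classes, and it can select the least reliable modality for every class. Our proofs use a fixed output layer, the smoothed activation, and the noise window (A1). Removing these restrictions remains open. So does finding the exact fused error at constant insufficiency rates, where we prove only the lower bound.

## Appendix A Proofs for Multi-modal Joint Training

### A.1 Notations and Preliminaries

In this appendix $R$ is the number of modalities seen by the network, and $R=1$ is allowed. We always have $c<1/2$ and $Rc<1$. Assumption 4.1 implies
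$$K^{-C}\le\gamma,\varepsilon\le K^{-2b},\quad K^{3b}s^2\le\nu\le N,\quad s^4\le K,\quad \max(\alpha,1/K)\le\omega\le\kappa\le K^{-b}.$$
Put $\varpi=K^{-C_1/3}$. Exponents written $O(1)$ never depend on $C_1$. Thus $\eta$ and $\varpi$ are smaller than every quantity $K^{-O(1)}$ below.

Let $I_j=\{i:y_i=j\}$, and let $\mathcal G$ be the set of samples sufficient in all modalities. Write $\ell_k(X_i)$ for the softmax probabilities, $e_i=1-\ell_{y_i}(X_i)$, and $\Delta$ for a one-step increment. When a neuron $w=w_{j,l,r}$ is fixed, write
$$z_i=z^r_i,\qquad\zeta_i=z^r_i+\alpha^r_i,\qquad h_i=\langle w,X^r_i\rangle,\qquad G_{ii'}=\langle X^r_i,X^r_{i'}\rangle.$$

**Lemma A.1.** W.h.p., the following hold for all classes, modalities, samples and neurons.

1. $|I_j|=(1+o(1))N$ and $|I_j\cap\mathcal G|=\Omega(N)$.
2. $s/2\le\|z_i\|_0\le2s$ and $\|\alpha^r_i\|_1\ge K\alpha/(2C)$. Each index lies in $O(sN)$ of the supports of the $z_i$. Each pair of distinct indices lies in at most $D=\widetilde O(1+Ns^2/K)$ of them.
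3. $G_{ii'}=\langle\zeta_i,\zeta_{i'}\rangle+\nu_r\mathbf 1\{i=i'\}\pm\varpi$ and $\langle X^r_i,M^r_j\rangle=\zeta_{ij}\pm\varpi$.
4. $h_i(0)=\sigma_0\sqrt{\nu_r}\,(u_i\pm K^{-b})$, where for each neuron the $u_i$ are independent standard Gaussians, independent of the labels and the coefficient vectors. Also $|u_i|\le\log K$, $|h_i(0)|\le\varepsilon\log K$ and $|\langle w(0),M^r_j\rangle|\le\varepsilon$.
5. There are $\Omega(N)$ samples in $I_j$ that are sufficient in modality $r$ and have $h_i(0)\ge\varepsilon$.

*Proof.* Items 1 and 2 are Chernoff bounds. Item 3 follows from Gaussian and chi-square tails, since the errors are $\widetilde O(\nu/\sqrt{d_r})$.

For item 4, set $u_i=\langle w(0),\xi^r_i\rangle/(\|w(0)\|\sqrt{\nu_r/d_r})$. Then use $\|w(0)\|=\sigma_0(\sqrt{d_r}\pm\log K)$, the bound $|\langle w(0),M^r\zeta_i\rangle|=O(\sigma_0\sqrt s\log K)$, and Gaussian tails. Item 5 is a Chernoff bound for the sufficient samples with $u_i\ge2$. There are polynomially many events in total. ∎

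We condition on these events. Call a test point *typical* if, in every modality, $\|z^r\|_0\le2s$, $\langle X^r,X^r_i\rangle=\langle\zeta,\zeta_i\rangle\pm\varpi$ for all $i$, where $\zeta=z^r+\alpha^r$, and all its initial pre-activations have magnitude at most $\varepsilon\log K$. By the same tail bounds and Markov's inequality, w.h.p. a test point is typical with probability $1-o(1)$.

Let $\langle\cdot,\cdot\rangle_{-j}$ be the inner product with coordinate $j$ omitted. For training or typical points, the terms of $\langle\zeta_i,\zeta\rangle$ involving feature noise total $O(s\alpha+K\alpha^2)=O(\kappa)$. Item 2 therefore gives
$$\sum_{i\in I_j}\langle\zeta_i,\zeta\rangle_{-j}=O(sD+N\kappa),\qquad\sum_{i\notin I_j}\langle\zeta_i,\zeta\rangle=O(n\kappa),\qquad\sum_{i\notin I_j}\zeta_{ij}=O(n\omega).\tag{2}$$
By (A2), $(sD+N\kappa)/\nu=\widetilde O(K^{-b}\gamma/s)$. In particular, for $i,i'\in I_j$,
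$$G_{ii'}\ge\tfrac12z_{ij}z_{i'j},\qquad\sum_{i''\in I_j}G_{ii''}=O(N).\tag{3}$$

**Decomposition.** Gradient descent gives
$$w=w(0)+\sum_{i\in I_j}\lambda_iX^r_i-\sum_{i\notin I_j}\lambda_iX^r_i,\qquad \Delta\lambda_i=\frac\eta n\sigma'(h_i)\cdot\begin{cases}e_i,&i\in I_j,\\ \ell_j(X_i),&i\notin I_j.\end{cases}$$
The coefficients start at zero and are nondecreasing. Define
$$A=\sum_{i\in I_j}\lambda_iz_{ij},\qquad B=\sum_{i\notin I_j}\lambda_i\zeta_{ij},\qquad a=A-B,$$
$$U(\zeta)=\sum_{i\in I_j}\lambda_i\langle\zeta_i,\zeta\rangle_{-j},\qquad V(\zeta)=\sum_{i\notin I_j}\lambda_i\langle\zeta_i,\zeta\rangle_{-j}.$$
Both $U$ and $V$ are nonnegative. With $\varsigma_i=1$ on $I_j$ and $\varsigma_i=-1$ elsewhere,
$$h_i=h_i(0)+a\zeta_{ij}+\varsigma_i\nu_r\lambda_i+U(\zeta_i)-V(\zeta_i)\pm\varpi\sum_{i'}\lambda_{i'}.\tag{4}$$
The same formula holds for a typical test point, without the term $\varsigma_i\nu_r\lambda_i$.

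Let $\Phi_{j,r}$ be the sum of $a_+$ over the $m$ neurons of class $j$ in modality $r$. Let $\Xi_{i,r}$ be the sum of $\nu_r\lambda_i$ over the $m$ neurons of class $y_i$ in modality $r$. These measure signal and memorization. Put $\Phi_j=\sum_r\Phi_{j,r}$ and $\Xi_i=\sum_r\Xi_{i,r}$.

### A.2 Induction Hypothesis

Define
$$L(T)=\frac{\log(CmKT)+6}{1-Rc},\qquad\bar L=L(T_{\max})=O(K^{b/2}),\qquad\theta=K^{-b/3}\gamma.$$

**Lemma A.2.** Let $K\le T\le T_{\max}$ and $L=L(T)$. At all times $t\le T$:

(a) Every $\Phi_{j,r}$, $\Xi_{i,r}$ and $\nu_r\lambda_i$ is at most $L$.

(b) Every neuron has $a\ge-\theta$. Moreover, $h_i=az_{ij}+\varsigma_i\nu_r\lambda_i\pm\theta$, and $\langle w,X^r\rangle=az^r_j\pm\theta$ at typical points.

(c) For every sample $i$ and every $k\ne y_i$,
$$f_{y_i}(X_i)=\sum_r\Phi_{y_i,r}z^r_{i,y_i}+\Xi_i\pm o(1),\qquad f_k(X_i)\le c\,\Phi_k+o(1).$$
At typical points, for every $k$,
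$$\Phi_{k,r}z^r_k-o(1)\le f^r_k(X^r)\le\Phi_{k,r}z^r_k+m\theta.$$

*Proof.* Part (a) holds initially. Assume it holds up to time $t$. We derive (b) and (c) up to time $t$, and then (a) at the next step.

*Step 1: positive interference.* Let $\theta_0=K^{-2b/5}\gamma/s$. By (2), $U(\zeta)=O(L/\nu)(sD+N\kappa)$. Hence (A2) gives
$$\varepsilon\log K+U(\zeta)+\alpha L+\varpi\sum_i\lambda_i\le\theta_0.$$
Since $\sigma'$ vanishes on negative numbers, (4) shows that for $i\notin I_j$,
$$\lambda_i\text{ increases only if }\quad\nu_r\lambda_i+V(\zeta_i)\le az_{ij}+\theta_0.\tag{5}$$

*Step 2: negative interference.* Split the samples outside $I_j$ into $S_1$, where $z_{ij}\ne0$, and $S_0$, where $z_{ij}=0$. By Lemma A.1(2), $S_1$ contributes $O(L/\nu)(sD+sN\kappa)=O(s\theta_0)$ to $V(\zeta)$.

Fix $k\ne j$. Let $\pi_k$ be the sum of $\lambda_iz_{ik}$ over those $i\in S_0$ with $z_{ik}\ge\rho/C$. For such an $i$ we have $V(\zeta_i)\ge\rho\pi_k/C$. Thus (5) gives $\pi_k\le C\theta_0/\rho+C\eta$.

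The other samples of $S_0$ with $z_{ik}\neq0$ are insufficient and have label $k$. By (5), each has $\nu_r\lambda_i\le2\theta_0$. Their sum of $\lambda_iz_{ik}$ is therefore $O(\Lambda\gamma\theta_0)$. By (A1),
$$\sum_{i\in S_0}\lambda_iz_{ik}=\widetilde O(\theta_0).$$

To handle feature noise, let $Q=\sum_{i\in S_0}\lambda_i$, and let $v$ be $\sum_{i\in S_0}\lambda_i\zeta_i$ with coordinate $j$ deleted. Whenever a coefficient $\lambda_i$ with $i\in S_0$ increases, $\langle v,\zeta_i\rangle_{-j}\le V(\zeta_i)\le\theta_0$. Hence
$$\Delta\|v\|^2\le2\theta_0\Delta Q+O(s\eta)\Delta Q\le3\theta_0\Delta Q,$$
and so $\|v\|^2\le3\theta_0Q$. On the other hand, Lemma A.1(2) gives $\|v\|\ge\|v\|_1/\sqrt K=\Omega(\rho Q\sqrt\kappa)$. It follows that $\kappa Q=\widetilde O(\theta_0)$. Altogether,
$$V(\zeta)\le\widetilde O(s\theta_0)+O(\kappa Q)=o(\theta).$$

*Step 3: parts (b) and (c).* The set $S_0$ contributes at most $\alpha Q=\widetilde O(\theta_0)$ to $B$. Let $B_1$ be the contribution of $S_1$. By (5), $A-B_1$ decreases only when $A-B_1\ge a\ge-C\theta_0/\rho$. Hence $a\ge-\widetilde O(\theta_0)\ge-\theta$.

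The rest of (b) follows from (4). Part (c) follows from $x_+-\beta\le\sigma(x)\le x_+$ and $m(\beta+\theta)=o(1)$.

*Step 4: closing the induction.* For $i\notin I_j$, (5) gives $\nu_r\lambda_i\le cL+\theta_0+\eta\le L$.

Now suppose that $\Xi_{i,r}\ge L-3$, or that sample $i$ is sufficient in modality $r$ and $\Phi_{y_i,r}\ge L-3$. By (c),
$$e_i\le K\exp\big(RcL+1-(L-4)\big)\le\frac1{CmT}.$$
Over $[0,T]$, updates with such a value of $e_i$ add at most $1$ to $\Xi_{i,r}$. Summed over $i\in I_j$, they add at most $1$ to $\Phi_{j,r}$. A single step crossing $L-3$ also adds at most $1$. This proves $\Xi_{i,r}\le L$, which bounds $\nu_r\lambda_i$ for $i\in I_j$.

Insufficient samples then add at most $O(\gamma NL/\nu)\le1$ to $\Phi_{j,r}$ in total, by (A1). Samples of other classes cannot increase it. Hence $\Phi_{j,r}\le L$. ∎

### A.3 Modality Competition

For a neuron of class $j$, consider the flow on $\mathbb R^{I_j}$ given by
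$$\dot H=F(H),\qquad F_i(H)=\frac1n\sum_{i'\in I_j}G_{ii'}\phi(H_{i'}).$$
Let $\mathcal T(h)$ be its maximal existence time from the initial point $h$.

By (3), $F$ is nonnegative and nondecreasing in every coordinate. A locally Lipschitz vector field that is nondecreasing in every coordinate preserves the coordinatewise order of solutions (Smith, 1995, Chapter 3). Thus $\mathcal T$ is nonincreasing. Homogeneity gives $\mathcal T(xh)=x^{2-q}\mathcal T(h)$ for $x>0$.

Set $\tau_{j,l,r}=\mathcal T((h_i(0))_{i\in I_j})$ and $\tau_{j,r}=\min_l\tau_{j,l,r}$. The **winner** is $r_j=\arg\min_r\tau_{j,r}$, with ties broken uniformly at random. Class $j$ is **decided** if $\tau_{j,r}\ge(1+g)\tau_{j,r_j}$ for all $r\ne r_j$.

Let $T_j$ be the first time at which some neuron of class $j$ has $A\ge\beta/(4C)$. Put $\bar\varepsilon=\varepsilon g^{-1/(q-2)}$. By (A3), $\bar\varepsilon\le K^{-b/(q-2)}\gamma$.

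**Lemma A.3.** For every $j$, we have $T_j=\widetilde O(K\varepsilon^{2-q})$ and $\Phi_j(T_j)\ge\beta/(5C)$. If $j$ is decided, then for each of its neurons in a losing modality, $A(T_j)$ and $\max_{i\in I_j}h_i(T_j)$ are $\widetilde O(\bar\varepsilon)$.

*Proof. Step 1: the coefficients are spread out.* Let $\chi=\log^qK$. We show by induction that, for $t\le T_j$, every neuron of class $j$ satisfies
$$\lambda_i\le\chi A/N\quad(i\in I_j),\qquad\lambda_i\le\chi A/n\quad(i\notin I_j).\tag{6}$$
Under (6), the bounds (2) give $\nu_r\lambda_i+U(\zeta_i)=O(\chi A/\Lambda)$ and $B\zeta_{ij}+V(\zeta_i)=O(\chi\kappa A)$. So for every sample,
$$h_i=h_i(0)+A(\zeta_{ij}\pm K^{-b/2}).\tag{7}$$
In particular, $h_i\le\varepsilon\log K+2CA\le\beta$. Hence $\sigma'(h_i)=\phi(h_i)$ and $f_j(X_i)=o(1)$. All logits are nonnegative, so $\ell_j(X_i)\le2/K$ on every sample.

The samples in Lemma A.1(5) now give $\Delta A\ge\Omega(\eta/K)\phi(\varepsilon+A)$. Also,
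$$\Delta\lambda_i\le\frac\eta n(\log K)^{q-1}\phi(\varepsilon+A),$$
with an additional factor $2/K$ if $i\notin I_j$. Thus the increments $\Delta\lambda_i,\Delta A$ satisfy (6), which closes the induction.

*Step 2: comparison with the flow.* For $i\in I_j$ and $t<T_j$,
$$\Delta h_i=\sum_{i'\in I_j}G_{ii'}\Delta\lambda_{i'}-\sum_{i'\notin I_j}G_{ii'}\Delta\lambda_{i'}.$$
The first sum equals $(1\pm2/K)\eta F_i(h)$, and by (3) it is at least $\gamma\Delta A/(2C)$. The second has magnitude $O(\chi\kappa\Delta A)$. By (A3),
$$\Delta h_i=(1\pm\delta)\eta F_i(h),\qquad\delta:=K^{-b/2}g.$$

Let $H$ be the flow started from the current $h$. On $\{\max_iH_i\le1\}$, $F$ is bounded and Lipschitz in the sup norm, with constants $\widetilde O(1)$. Also $F_i(h)\ge\Omega(\gamma/K)\phi(\varepsilon)\ge K^{-O(1)}$. By the smallness of $\eta$, we have $F(h)\le F(H(t'))\le(1+\delta)F(h)$ for $t'\le2\eta$. Consequently,
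$$H((1-2\delta)\eta)\le h+\Delta h\le H((1+\delta)\eta).$$
Apply $\mathcal T$ and sum over the steps:
$$\mathcal T(h(t))=\tau_{j,l,r}-(1\pm2\delta)t\qquad(t\le T_j).\tag{8}$$

*Step 3: remaining time determines size.* By (3), the maximum coordinate $x$ of the flow grows at rate at most $O(1/K)\phi(x)$. The minimum coordinate $x'$ over the samples in Lemma A.1(5) grows at rate at least $\Omega(1/K)\phi(x')$. Integrating these inequalities and using (7) gives
$$\mathcal T(h(t))=\widetilde\Theta(K)\,(\varepsilon+A(t))^{2-q}.\tag{9}$$

Let $\tau^*=\tau_{j,r_j}$, which is $\widetilde\Theta(K\varepsilon^{2-q})$ by (9). Equation (8) gives $T_j\le\tau^*/(1-2\delta)$. For a losing neuron of a decided class, it then gives $\mathcal T(h(T_j))\ge g\tau^*/2$. The claimed bounds follow from (9) and (7).

Finally, (2) and (6) give $B=O(\chi\omega A)=o(A)$. The neuron that reaches the threshold therefore has $a\ge\beta/(5C)$. ∎

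### A.4 Modality Characterization at Initialization

**Lemma A.4.** W.h.p., all but $o(K)$ classes are decided.

*Proof.* Condition only on the data. The vectors $(h_i(0))_{i\in I_j}$ are independent across neurons. Each has the law of $\sigma_0G^{1/2}v$, where $G$ is restricted to $I_j$ and $v$ is standard Gaussian. By homogeneity,
$$\log\tau_{j,l,r}=(2-q)\log\|v\|+\log\mathcal T(\sigma_0G^{1/2}v/\|v\|).$$
The norm and direction of $v$ are independent. In dimension $k$, the density of $\log\|v\|$ is proportional to $\exp(kx-e^{2x}/2)$. Its maximum is $O(\sqrt k)$ by Stirling's formula.

So two given neurons have finite blow-up times within a factor $1+g$ with probability $O(g\sqrt N)=O(K^{-b})$. A class contains such a pair with probability $\widetilde O(K^{-b})$, independently of other classes. By Hoeffding's inequality, w.h.p. only $o(K)$ classes do. All blow-up times are finite w.h.p. by (9). ∎

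**Proof of Theorem 5.3.** (a) Given the labels, the $\tau_{j,r}$ are independent. By rotation invariance, their laws do not depend on $r$. The winners are therefore independent and uniform, and Hoeffding's inequality applies.

(b) Write the flow as $H=h(0)+G\lambda$ with $\dot\lambda_i=\phi(H_i)/n$, and put $A=\sum_{i\in I_j}\lambda_iz_{ij}$. By (3) and Lemma A.1(5), $\dot A\ge\Omega(1/K)\phi(\varepsilon+A)$.

As long as $\max_iH_i\le2\varepsilon\log K+2CA$, we have $\dot\lambda_i\le\chi\dot A/N$. This implies (7) for $H$, which in turn gives the stricter bound $\max_i H_i\le\varepsilon\log K+2CA$. By continuity, (7) holds until blow-up, at which time $A\to\infty$.

Let $\varepsilon_r=\sigma_0\sqrt{\nu_r}$ and $x=A/\varepsilon_r$. Then
$$\dot x=\frac{\varepsilon_r^{q-2}}{n\beta^{q-1}}\sum_{i\in I_j}z_{ij}\big(u_i+xz_{ij}\pm K^{-b/2}(1+x)\big)_+^{q-1}.$$
Divide the sum by $N(1+x)^{q-1}$. The perturbation contributes $\widetilde O(K^{-b/2})$, and the insufficient samples contribute $\widetilde O(\gamma)$.

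With $u_i$ truncated at $\pm\log K$, the function $z_{ij}(u_i+xz_{ij})_+^{q-1}/(1+x)^{q-1}$ is bounded and Lipschitz in $x/(1+x)\in[0,1]$, with polylogarithmic constants. Truncation changes its mean by $o(1)$. Apply Hoeffding's inequality on a grid of mesh $1/K$. W.h.p., the normalized sum equals $\psi_{j,r}(x)/(1+x)^{q-1}+o(1)$, uniformly in $x\ge0$ and over all neurons.

Since $\psi_{j,r}(x)=\Theta((1+x)^{q-1})$, integration gives
$$\tau_{j,l,r}=(1+o(1))\,K\beta^{q-1}\sigma_0^{2-q}J_{j,r}.$$
The separation assumption now identifies $r_j$. ∎

### A.5 Error Analysis

If $\Phi_j\le1$, Lemma A.2(c) gives $f_j(X_i)\le1$ for $i\notin I_j$. The $K-1$ wrong logits of a sample are all nonnegative. Hence
$$\Phi_j\le1\quad\Longrightarrow\quad\ell_j(X_i)=O(e_i/K)\text{ for all }i\notin I_j.\tag{10}$$

**Lemma A.5 (Gradient budget).** For every $i\in I_j$,
$$\frac\eta n\sum_{T_j\le t<T_{\max}}e_i(t)\le\bar E:=\widetilde O\Big(\frac{\bar L}{\nu\gamma^{q-1}}\Big).$$

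*Proof.* Suppose that $\Phi_j\ge\beta/(10C)$ or $\Xi_i\ge1$. Then some neuron of class $j$ has $a\ge\widetilde\Omega(1)$ or $\nu_r\lambda_i\ge\widetilde\Omega(1)$. By Lemma A.2(b), it has $h_i\ge\widetilde\Omega(\gamma)$. Therefore
$$\Delta\Xi_i\ge\frac{\eta\nu}n\,e_i\,\widetilde\Omega(\gamma^{q-1}).\tag{11}$$
Since $\Xi_i\le R\bar L$, it suffices to show that one of the two conditions holds at every time in $[T_j,T_{\max}]$.

Let $t_2$ be the first time in this interval with $\Phi_j<\beta/(10C)$. If there is none, we are done. Otherwise let $t_1$ be the last earlier time with $\Phi_j\ge\beta/(5C)$. Lemma A.3 gives $t_1\ge T_j$.

On $[t_1,t_2)$ we have $\beta/(10C)\le\Phi_j\le1$. By (10) and (2), each step there lowers $\Phi_j$ by at most $\widetilde O(\eta\omega/K)$. Thus $t_2-t_1\ge\widetilde\Omega(K/\omega)$.

If $\Xi_i(t_2)<1$, then $f_j(X_i)=O(1)$ and $e_i\ge1/2$ throughout $[t_1,t_2)$. Summing (11) gives $\Xi_i(t_2)\ge\widetilde\Omega(\gamma^{q-1}/(\Lambda\omega))$, which exceeds $1$ by (A3). This is a contradiction. So $\Xi_i\ge1$ at time $t_2$, and at all later times by monotonicity. ∎

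**Lemma A.6 (Losers stay small).** Let $j$ be decided and $r\neq r_j$. On $[T_j,T_{\max}]$, every neuron $w_{j,l,r}$ has $A=\widetilde O(\bar\varepsilon)$. In particular, $\Phi_{j,r}\le\gamma$.

*Proof.* Choose $x=\widetilde O(\bar\varepsilon)$ at least as large as $\varepsilon$, $A(T_j)$ and $\max_{I_j}h_i(T_j)$. Suppose that $\max_{I_j}h_i\le2x$ on $[T_j,t)$. By Lemma A.5, each $\lambda_i$ with $i\in I_j$ grows by at most $\bar E\phi(2x)$ between $T_j$ and $t$.

By (3), these coefficients raise $A$, and each $h_i$ with $i\in I_j$, by at most
$$O(N)\bar E\phi(2x)=x\cdot\widetilde O\Big(\frac{\Lambda\bar L\varepsilon^{q-2}}{g\gamma^{q-1}}\Big)=o(x),$$
using (A3). Since $G_{ii'}\ge-\varpi$, samples of other classes raise $h_i$ by at most $\varpi n\bar L/\nu=o(\varepsilon)$. Thus $A$ and $\max_{I_j}h_i$ are at most $2x$ at time $t$, and induction completes the proof. ∎

**Lemma A.7 (Convergence).** There is $T_1=K^{O(1)}$ such that, for all $t\in[T_1,T_{\max}]$ and all $i,j$,
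$$f_{y_i}(X_i)-\max_{k\ne y_i}f_k(X_i)\ge\log t-O(\log K)\ge1,\qquad\Phi_j\ge\tfrac12.$$

*Proof.* Let $T_0=\max(K,\max_jT_j)=K^{O(1)}$. By Lemma A.2(c), the loss of sample $i$ is $O(\bar L)$. It is at most $2e_i$ when $e_i\le1/2$, so it is always $O(\bar Le_i)$. Lemma A.5 gives
$$\eta\sum_{T_0\le t<T_{\max}}\mathcal L(t)\le K^{O(1)}.$$

The function $\sigma'$ is bounded and $O(1/\beta)$-Lipschitz, and $\|X^r_i\|^2=O(\nu)$. So $\nabla\mathcal L$ is globally $K^{O(1)}$-Lipschitz, and gradient descent never increases the loss. Hence every sample has loss at most $K^{O(1)}/t$ for $t\ge2T_0$. A sample with margin $x$ has loss at least $\log(1+e^{-x})$. This proves the margin bound for all sufficiently large polynomial $T_1$.

Next consider the steps after $T_0$ at which $\Phi_j\le1$. By (10), (2) and Lemma A.5, together they increase the quantity $B$ of any class-$j$ neuron by at most
$$O(N\omega\bar E)=\widetilde O(\Lambda\omega\bar L/\gamma^{q-1})=\widetilde O(K^{-b/2}).$$
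They therefore lower $\Phi_j$ by $o(1)$ in total. A single step changes $\Phi_j$ by $o(1)$. So once $\Phi_j\ge1$ at some time at or after $T_0$, it remains at least $1/2$.

Choose $T_1=K^{O(1)}$ so that the margin bound at $T_1$ exceeds $RL(T_0)+C+2$. Suppose that $\Phi_j<1$ throughout $[T_0,T_1]$. Lemma A.2(a,c) then gives $\Xi_i(T_1)\ge\Xi_i(T_0)+1$ for every $i\in I_j$.

The samples in $I_j\cap\mathcal G$ consequently increase the sum of $A$ over the class-$j$ neurons by $\Omega(N/\nu)$. The sum of $B$ increases by $o(1)$, and every $a(T_0)\ge-\theta$. Thus $\Phi_j(T_1)\ge\Omega(\Lambda)>1$, a contradiction. ∎

**Lemma A.8 (Sufficient data are fitted by signal).** Suppose that $R=1$, or that all $\mu_{j,r}\le\rho$. W.h.p., for every $T\in[T_1,T_{\max}]$, the following holds outside a set of test points of probability $o(1)$. If $y$ is decided and $X^{r_y}$ is sufficient, then
$$\Phi_{y,r_y}z^{r_y}_y\ge(1-o(1))\log T-O(\log K).\tag{12}$$

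*Proof.* Let $L=L(T)$ and $E_i=(\eta/n)\sum_{T_1\le t<T}e_i(t)$. After $T_1$ we have $f_{y_i}(X_i)\ge1>Rm\beta$. So some neuron of class $y_i$ has $\sigma'(h_i)=1$. Hence $\Delta\Xi_i\ge\eta\nu e_i/n$, and $E_i\le RL/\nu$.

Let $o_i=\max_{r,\,k\ne y_i}(z^r_{ik}+\alpha^r_{ik})\le2/3$. We claim that $\sum_{i\notin\mathcal G}o_i=O(n\rho)$. If $R=1$, each term is at most $2\rho$. In the other case, w.h.p. there are at most $2R\rho n$ terms.

At each time after $T_1$, the class-$j$ neuron with the largest $a$ has $a\ge1/(2Rm)\ge\beta+\theta$. It therefore has $\sigma'(h_i)=1$ on $I_j\cap\mathcal G$. Let $P$ be the sum of these largest values over all classes. Then $0\le P\le KL$, and
$$\Delta P\ge\frac\eta n\Big(\sum_{i\in\mathcal G}e_i-\sum_{i=1}^no_ie_i\Big).$$
Summing over time gives $\sum_{i\in\mathcal G}E_i=O(KL+n\rho L/\nu)$. Consequently,
$$\sum_{i\in\mathcal G}\big(\Xi_i(T)-\Xi_i(T_1)\big)\le O(m\nu)\sum_{i\in\mathcal G}E_i=nL\cdot O(m/\Lambda+m\rho)=o(nL).$$

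We also have $\Xi_i(T_1)\le RL(T_1)=O(\log K)$. By Markov's inequality, all but $o(n)$ samples in $\mathcal G$ have $\Xi_i(T)\le O(\log K)+o(\log T)$. By Lemmas A.2(c), A.6 and A.7, those belonging to decided classes satisfy (12).

Within one class, (12) is a threshold condition on a single real variable. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the empirical distribution function of $k$ independent samples has uniform error above $x$ with probability at most $2e^{-2kx^2}$.

Apply it, for every $(j,r)$, to the $\Omega(N)$ values $z^r_{ij}$ with $i\in I_j\cap\mathcal G$. By conditional independence of the modalities, these values have the law of the sufficient target coefficient. W.h.p., all the uniform errors are $o(1)$. Averaging over classes transfers (12) to test points. ∎

### A.6 Proof of the Main Theorem

Take $C_2$ large enough that $K^{C_2}\ge T_1$.

**(a)** This is the margin bound in Lemma A.7.

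**(b)** For a decided class, Lemmas A.6 and A.7 give $\Phi_{j,r_j}\ge1/2-o(1)$. So some winning neuron has $a\ge1/(3m)$, while every losing neuron has $a\le\widetilde O(\bar\varepsilon)$. By Lemma A.1, $\langle w,M^r_j\rangle=a\pm2\varepsilon$. Lemma A.4 completes the proof.

**(c)** Take a typical test point with a decided label $y$. If $r\ne r_y$, or if $X^r$ is insufficient, Lemmas A.2 and A.6 give
$$f^r_y(X^r)=O(\gamma\bar L)\le K^{-b}.\tag{13}$$

If $p_r\ge p$, modality $r$ wins $\Omega(K)$ decided classes. With probability $1-e^{-\Omega(s)}$, one such class $k\neq y$ lies in the support of $z^r$. Lemma A.2(b) then gives
$$f^r_k(X^r)\ge\sigma\Big(\frac\rho{3Cm}-\theta\Big)=\widetilde\Omega(1).\tag{14}$$
Outside an event of probability $o(1)$, $f^r$ can therefore be correct only if $r_y=r$ and $X^r$ is sufficient. That event has probability $K^{-1}\sum_{j:r_j=r}(1-\mu_{j,r})$, which proves the encoder bound.

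Some modality has $p_r\ge1/R$. By (14), with probability $1-o(1)$ the fused network has a wrong logit of size $\widetilde\Omega(1)$. If $X^{r_y}$ is insufficient, (13) applies to every modality, so $f_y(X)\le RK^{-b}$. This proves the fused bound.

**(d)** With probability $1-O(s^2/K)$, no index $k\ne y$ lies in the supports of two modalities. At a typical point with this property, every wrong logit of $f$ and of each $f^r$ is at most
$$cL(T)+o(1)=\frac c{1-Rc}\log T+O(\log K).\tag{15}$$
The coefficient of $\log T$ is below one because $c<1/(R+1)$. For $C_2$ large enough, the lower bound (12) exceeds (15) by at least $1$.

Thus, outside an event of probability $o(1)$, both $f$ and $f^{r_y}$ are correct whenever $X^{r_y}$ is sufficient. This matches (c). ∎

## Appendix B Results for Uni-modal Networks

**Proof of Theorem 5.1.** Apply Appendix A with $R=1$ to each $f^{\mathrm{uni},r}$. Every class is decided, and Lemma A.7 gives zero training error. Outside a set of test points of probability $o(1)$, the following hold for all $r$.

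- If $X^r$ is sufficient, the true logit of $f^{\mathrm{uni},r}$ is at least $(1-o(1))\log T-O(\log K)$, by Lemmas A.8 and A.2(c).
- If $X^r$ is insufficient, that logit is at most $K^{-b}$, by (13).
- Some wrong logit of $f^{\mathrm{uni},r}$ is $\widetilde\Omega(1)$, by (14).
- The off-target supports of different modalities are disjoint. Hence every wrong logit of $f^{\mathrm{uni},r}$ and of $f^{\mathrm{sep}}$ is at most $\frac c{1-c}\log T+O(\log K)$.

Since $c<1/2$, we have $c/(1-c)<1$. For $C_2$ large enough, on these points $f^{\mathrm{uni},r}$ is correct exactly when $X^r$ is sufficient. All logits are nonnegative, so $f^{\mathrm{sep}}$ is correct exactly when at least one modality is sufficient. Given $y=j$, the complementary events have probabilities $\mu_{j,r}$ and $\prod_r\mu_{j,r}$. Averaging over $j$ proves the theorem. ∎
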